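# A one-sided proof of the consistency of the observed profile information

Claude

*Autonomous unpublished manuscript*

Murphy and van der Vaart (1999) proved that a difference quotient of the log profile likelihood is consistent for the efficient information. They assume an asymptotically linear estimator, regular approximately least favourable submodels, and a step size that tends to zero no faster than $n^{-1/2}$. We give a simpler proof under the same conditions. One inequality and one Taylor expansion replace the separate upper and lower bounds, and no likelihood equation is needed. If the supremum over the nuisance parameter is attained, then the convergence of the second derivative along the submodels can also be replaced by its boundedness in probability, or by continuity of the profile likelihood.

*Keywords:* efficient information; envelope; least favourable submodel; profile likelihood

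## 1. Introduction

The efficient information matrix of a semi-parametric model often has no closed form. Standard errors are then commonly computed from the curvature of the profile likelihood. Since that function need not be differentiable, the curvature is measured by a difference quotient.

Let $X_1,\ldots,X_n$ be independent observations from a distribution $P_0$, which corresponds to the value $\psi_0=(\theta_0,\eta_0)$ of a parameter $\psi=(\theta,\eta)\in\Theta\times H$, with $\Theta\subset\mathbb R^p$. Given a likelihood $\operatorname{lik}(\theta,\eta)(x)$, the normalized log profile likelihood is

$$
\mathbb M_n(\theta)=\sup_{\eta\in H}\frac1n\sum_{i=1}^n\log\operatorname{lik}(\theta,\eta)(X_i). \tag{1.1}
$$

Write $\hat\theta$ for the maximum likelihood estimator and $\tilde I_0$ for the efficient information matrix. Theorem 2.1 of Murphy and van der Vaart (1999) states that, under conditions recalled in Section 2,

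$$
-2\,\frac{\mathbb M_n(\hat\theta+h_nv_n)-\mathbb M_n(\hat\theta)}{h_n^2}\xrightarrow{\mathrm P}v^{\mathrm T}\tilde I_0v \tag{1.2}
$$

for all random directions $v_n\xrightarrow{\mathrm P}v\in\mathbb R^p$ and random step sizes $h_n\xrightarrow{\mathrm P}0$ with $(\sqrt n h_n)^{-1}=O_P(1)$.

Their proof adapts a device from Murphy and van der Vaart (1997). It sandwiches the increment of $\mathbb M_n$ between the increments along two submodels, one through each end point. The lower bound is expanded with the help of the likelihood equation at $\hat\theta$. The upper bound needs a different calculation, and the two results are then seen to agree. Murphy and van der Vaart (2000) use the sandwich to expand $\mathbb M_n$ around $\theta_0$, and deduce (1.2) from the expansion. Two-sided bounds also underlie the higher-order results of Cheng and Kosorok (2008) and the sieve version of Lee *et al.* (2025). Hirose (2016) takes another route, which relies on differentiability of the profiled nuisance estimator and hence on different hypotheses.

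The original proof is already short, and it is the shortest that we know of under its hypotheses. The purpose of this paper is to show that one of its two halves can be removed, together with the likelihood equation and the matching of the bounds. We first subtract the expected parabola from $\mathbb M_n$, so that what remains must be shown to be nearly constant. This is a symmetric statement about two points. It is then enough to use a single submodel, placed at whichever point gives the larger value.

The submodels, the conditions and the basic inequality (2.3) are due to Murphy and van der Vaart. Starting from the larger of two suprema is the familiar way of proving $|\sup f-\sup g|\le\sup|f-g|$, and the idea belongs to the theory of envelopes; see Milgrom and Segal (2002). Our contribution is to apply it after removing the parabola.

Section 2 contains the theorem and its proof. In Section 3 the same idea is used to weaken the condition on the second derivative, and Section 4 shows what this saves in an example.

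We write $\mathbb P_nf=n^{-1}\sum_if(X_i)$, $P_0f=\int f\,\mathrm dP_0$ and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. For a random $R_n$, the symbols $o_P(R_n)$ and $O_P(R_n)$ stand for $R_no_P(1)$ and $R_nO_P(1)$.

## 2. Main result

Let $\tilde\ell_0$ be the efficient score function, with non-singular covariance matrix $\tilde I_0$ under $P_0$. The only property of $\hat\theta$ that we use is

$$
\sqrt n(\hat\theta-\theta_0)=\tilde I_0^{-1}\mathbb G_n\tilde\ell_0+o_P(1). \tag{2.1}
$$

Let $\hat\eta_\theta$ attain the supremum in (1.1), and put $\hat\psi_\theta=(\theta,\hat\eta_\theta)$. Approximate maximizers are treated after the proof.

For every $\psi=(\theta,\eta)$ with $\theta$ near $\theta_0$, suppose that there is a path $t\mapsto(t,\boldsymbol\eta_t(\psi))$ in the parameter set, defined on a ball of fixed radius around $\theta$, with

$$
\boldsymbol\eta_\theta(\theta,\eta)=\eta. \tag{2.2}
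$$

The function $\ell(t,\psi)(x)=\log\operatorname{lik}(t,\boldsymbol\eta_t(\psi))(x)$ is assumed twice continuously differentiable in $t$ for every $x$. Dots denote derivatives with respect to $t$. The definition of $\mathbb M_n$ and (2.2) give

$$
\mathbb P_n\ell(t,\hat\psi_\theta)\le\mathbb M_n(t),\qquad\text{with equality at }t=\theta. \tag{2.3}
$$

Finally, suppose that for all random sequences $\tilde\theta\xrightarrow{\mathrm P}\theta_0$ and $\bar\theta\xrightarrow{\mathrm P}\theta_0$,

$$
\mathbb G_n\dot\ell(\tilde\theta,\hat\psi_{\tilde\theta})=\mathbb G_n\tilde\ell_0+o_P(1+\sqrt n\|\tilde\theta-\theta_0\|), \tag{2.4}
$$

$$
\mathbb P_n\ddot\ell(\tilde\theta,\hat\psi_{\bar\theta})\xrightarrow{\mathrm P}-\tilde I_0, \tag{2.5}
$$

$$
P_0\dot\ell(\tilde\theta,\hat\psi_{\tilde\theta})=-\tilde I_0(\tilde\theta-\theta_0)+o_P(\|\tilde\theta-\theta_0\|+n^{-1/2}). \tag{2.6}
$$

Conditions (2.1), (2.2) and (2.6) are those with the same numbers in Murphy and van der Vaart (1999). Their (2.4) and (2.5) are imposed for every $\bar\psi\xrightarrow{\mathrm P}\psi_0$, with remainder $o_P(1)$. Since they also assume that $\hat\psi_{\bar\theta}\xrightarrow{\mathrm P}\psi_0$, ours follow by substitution. Ours are likewise implied by their relaxed conditions (2.4′) and (2.5′). Thus the following statement contains both versions of their theorem.

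**Theorem 2.1.** *Under (2.1), (2.2) and (2.4)–(2.6), the convergence (1.2) holds for all random sequences $v_n\xrightarrow{\mathrm P}v$ and $h_n\xrightarrow{\mathrm P}0$ with $(\sqrt nh_n)^{-1}=O_P(1)$.*

**Proof.** Put $\theta_n=\hat\theta+h_nv_n$. By (2.1), $\hat\theta-\theta_0=O_P(n^{-1/2})=O_P(|h_n|)$, so the segment from $\hat\theta$ to $\theta_n$ lies within distance $O_P(|h_n|)$ of $\theta_0$. Define

$$
q(t)=\tfrac12(t-\hat\theta)^{\mathrm T}\tilde I_0(t-\hat\theta),\qquad D=\mathbb M_n+q.
$$

Then (1.2) says that $D(\theta_n)-D(\hat\theta)=o_P(h_n^2)$.

Label the points $\hat\theta$ and $\theta_n$ as $a$ and $b$, in such an order that $D(a)\ge D(b)$, and let $F(t)=\mathbb P_n\ell(t,\hat\psi_a)+q(t)$. By (2.3), $F(a)=D(a)$ and $F(b)\le D(b)$. Hence, for some $\xi$ between $a$ and $b$,

$$
0\le D(a)-D(b)\le F(a)-F(b)=(a-b)^{\mathrm T}\dot F(a)-\tfrac12(a-b)^{\mathrm T}\ddot F(\xi)(a-b). \tag{2.7}
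$$

By (2.5), $\ddot F(\xi)=o_P(1)$. By (2.4), (2.1) and (2.6),

$$
\begin{aligned}
\dot F(a)&=n^{-1/2}\mathbb G_n\dot\ell(a,\hat\psi_a)+P_0\dot\ell(a,\hat\psi_a)+\tilde I_0(a-\hat\theta)\\
&=\tilde I_0(\hat\theta-\theta_0)-\tilde I_0(a-\theta_0)+\tilde I_0(a-\hat\theta)+o_P(|h_n|)=o_P(|h_n|).
\end{aligned} \tag{2.8}
$$

Since $a-b=O_P(|h_n|)$, the right-hand side of (2.7) is $o_P(h_n^2)$. □

The function $F$ is defined on the whole segment with probability tending to one, because the radius of the submodels is fixed. The points $a$ and $\xi$ depend on the data, as (2.4)–(2.6) allow. To fix them, take $a=\hat\theta$ in the case of a tie, and let $\xi$ be the point nearest to $a$ for which Taylor's formula holds. Such a point exists by the continuity of $\ddot F$.

Murphy and van der Vaart allow $\hat\eta_\theta$ to be a near maximizer, without specifying a tolerance, and write their proof for exact maximizers. In the proof above it suffices that the supremum be missed by $o_P(h_n^2)$ at $\hat\theta$ and at $\theta_n$, for instance by $o_P(n^{-1})$. In that case $F(b)\le D(b)$ still holds and $D(a)\le F(a)+o_P(h_n^2)$, so (2.7) acquires only an additional term $o_P(h_n^2)$.

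The proof does not use that $\hat\theta$ maximizes $\mathbb M_n$, or that it solves an equation. The theorem therefore applies to every estimator that satisfies (2.1).

## 3. Conditions on the second derivative

Condition (2.5) serves only to dispose of the last term in (2.7). This term becomes negligible over shorter steps even if $\ddot F$ is merely bounded, and it can be avoided altogether if $\mathbb M_n$ is continuous. In this section, which is not needed for Theorem 2.1, $\hat\eta_\theta$ is an exact maximizer.

**Theorem 3.1.** *Let (2.1), (2.2), (2.4) and (2.6) hold, and let the supremum in (1.1) be attained at $\hat\eta_\theta$. Then the conclusion of Theorem 2.1 holds under either of the following conditions.*

*(i) $\mathbb P_n\ddot\ell(\tilde\theta,\hat\psi_{\bar\theta})=O_P(1)$ for all random sequences $\tilde\theta\xrightarrow{\mathrm P}\theta_0$ and $\bar\theta\xrightarrow{\mathrm P}\theta_0$.*

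*(ii) With probability tending to one, $\mathbb M_n$ is continuous on a fixed neighbourhood of $\theta_0$.*

*Under (ii), the maps $t\mapsto\ell(t,\psi)(x)$ need only be differentiable once.*

**Proof.** Keep the notation $\theta_n$, $q$ and $D$, and write $F_c(t)=\mathbb P_n\ell(t,\hat\psi_c)+q(t)$. The calculation (2.8) does not involve second derivatives. It gives $\dot F_c(c)=o_P(|h_n|)$ for any random point $c$ of the segment from $\hat\theta$ to $\theta_n$.

(i) Cut the segment into $n$ equal pieces, and take the first piece on which the absolute increment of $D$ is largest. Label its end points $a$ and $b$, with $D(a)\ge D(b)$. Then (2.7) holds with $F=F_a$, where now $a-b=O_P(|h_n|/n)$ and $\ddot F_a(\xi)=O_P(1)$. Therefore

$$
|D(\theta_n)-D(\hat\theta)|\le n\bigl(D(a)-D(b)\bigr)\le o_P(h_n^2)+O_P(h_n^2/n)=o_P(h_n^2).
$$

(ii) Label $\hat\theta$ and $\theta_n$ as $a$ and $b$ so that $L=D(a)-D(b)\ge0$, and put $t_s=b+s(a-b)$ for $0\le s\le1$. With probability tending to one, the function $s\mapsto D(t_s)-sL$ is continuous. It takes equal values at $0$ and $1$, so its largest maximizer $\sigma$ is positive.

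Set $c=t_\sigma$. By (2.3), the function $s\mapsto F_c(t_s)-sL$ lies below the preceding one and agrees with it at $\sigma$. It is therefore also maximal at $\sigma$. Since $\sigma>0$, its derivative there is non-negative. This gives

$$
0\le L\le(a-b)^{\mathrm T}\dot F_c(c)=o_P(h_n^2).\qquad\square
$$

Both parts rest on the envelope principle, by which the slope of a supremum is that of the function attaining it. The subdivision in (i) takes the place of integrating this slope, and (ii) is Rolle's argument applied to an envelope.

## 4. Penalized logistic regression

The preceding proofs do not require the likelihood to be a density, and they allow it to contain a data-dependent penalty. Section 7 of Murphy and van der Vaart (1999) treats a model of this kind. An observation $x=(y,w,z)$ lies in $\{0,1\}\times[0,1]^2$ and, up to a term free of the parameters,

$$
\log\operatorname{lik}(\theta,\eta)(x)=y\bigl(\theta w+\eta(z)\bigr)-\log\bigl(1+\mathrm e^{\theta w+\eta(z)}\bigr)-\tilde\lambda^2J^2(\eta).
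$$

Here $J^2(\eta)=\int_0^1\eta^{(k)}(z)^2\,\mathrm dz$ for a fixed $k\ge1$, and the smoothing parameter $\tilde\lambda$ tends to zero in probability. The submodels are $\boldsymbol\eta_t(\theta,\eta)=\eta+(\theta-t)g_0$. The least favourable direction $g_0$ is assumed to lie in the Sobolev class with $J(g_0)<\infty$, and so is bounded.

With $u=tw+\eta(z)+(\theta-t)g_0(z)$, differentiation gives

$$
|\ddot\ell(t,\psi)(x)|=\frac{\mathrm e^u}{(1+\mathrm e^u)^2}\bigl(w-g_0(z)\bigr)^2+2\tilde\lambda^2J^2(g_0)\le\tfrac14(1+\|g_0\|_\infty)^2+2\tilde\lambda^2J^2(g_0).
$$

Thus condition (i) of Theorem 3.1 holds. This makes it unnecessary to prove a Glivenko–Cantelli theorem for classes that change with $n$, which is how the second derivative is handled in Lemma 7.5 of that paper. Conditions (2.1), (2.4) and (2.6) must still be verified as they are there.
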